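# On the statistical quality of the images that trap ICM and block relaxation under a Laplace prior

Claude

*Autonomous unpublished manuscript*

We consider denoising an image of $N$ pixels in Gaussian white noise of level $\sigma$, using a first-order Laplace Markov random field prior. The ICM algorithm can stop short of the maximum a posteriori estimate. For one-dimensional signals, a change of variables repairs it. We ask whether, for images, some fixed system of moves can at least guarantee that every stopping point is a good estimate. For smoothing parameters between a large multiple of $\sigma\log N$ and $\sigma N^{o(1)}$, we show that no system of $\exp(N^{o(1)})$ subspaces of dimension $N^{o(1)}$ can. When the true scene is constant, there is with high probability a stopping point with mean squared error at least $\sigma^2N^{-o(1)}$, while the exact estimate has error of order $\sigma^2/N$. One move that depends on the current image changes the answer. If shifts of dyadic squares are combined with a rescaling of the whole image, then every stopping point satisfies the standard error bound of the exact estimate up to a logarithmic factor, although it need not be that estimate.

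Key Words: Block coordinate relaxation; First-passage percolation; ICM; Maximum a posteriori; Metastability; Total variation.

## 1 Introduction

A scene $\mathbf x^\circ$ on the lattice $\Lambda=\{1,\dots,n\}^2$, with $N=n^2$ pixels, is observed as $\mathbf s=\mathbf x^\circ+\boldsymbol\varepsilon$, where the $\varepsilon_p$ are independent $\mathrm N(0,\sigma^2)$ variables. Under the first-order Laplace Markov random field prior, the maximum a posteriori (MAP) estimate $\hat{\mathbf x}$ minimizes

$$f(\mathbf x)=\tfrac12\|\mathbf s-\mathbf x\|_2^2+\lambda V(\mathbf x),\qquad V(\mathbf x)=\|B\mathbf x\|_1, \tag{1}$$

where $B$ takes differences between horizontally or vertically adjacent pixels. This is the anisotropic form of total variation denoising (Rudin, Osher, and Fatemi, 1992). We measure error by $\mathrm{MSE}(\mathbf x)=\|\mathbf x-\mathbf x^\circ\|_2^2/N$.

The exact minimizer has a well developed theory. Let $\bar\varepsilon$ be the mean of the noise, and let

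$$\lambda_{\min}(\boldsymbol\varepsilon)=\min\{\|\mathbf w\|_\infty:\ B'\mathbf w=\boldsymbol\varepsilon-\bar\varepsilon\mathbf 1\}$$

be the quantity on which Sardy and Tseng (2004) base their universal rule. If $\lambda\ge\lambda_{\min}(\boldsymbol\varepsilon)$, a standard argument gives

$$\mathrm{MSE}(\hat{\mathbf x})\le\bar\varepsilon^2+2\lambda V(\mathbf x^\circ)/N. \tag{2}$$

Hütter and Rigollet (2016) showed that $\lambda$ of order $\sigma\log N$ suffices. On the class $\{V(\mathbf x^\circ)\le\sigma\sqrt N\}$, the resulting rate is $N^{-1/2}$ up to logarithms, which matches the minimax lower bound of Sadhanala, Wang, and Tibshirani (2016). Finer results are due to Chatterjee and Goswami (2021), Chatterjee and Ghoshal (2026) and Zhang (2026). All of them concern exact minimizers.

The ICM algorithm of Besag (1986) minimizes (1) over one pixel at a time, and generally does not find $\hat{\mathbf x}$ (Künsch, 1994). Sardy and Tseng (2004) removed the difficulty for 1D signals by moving along Heaviside functions instead of single coordinates. Their substitution needs $B$ to have full row rank, so for images they turned to a dual method. Other authors have enriched the primal moves with coarse-grid corrections (Chan and Chen, 2006), fused groups of pixels (Friedman, Hastie, Höfling, and Tibshirani, 2007) or subdomains (Fornasier and Schönlieb, 2009). Relaxation over subdomains can also miss the minimizer (Lee and Nam, 2017).

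Missing the minimizer need not matter to a statistician. For several nonconvex problems, every stationary point is as accurate as the global optimum up to constants (Loh and Wainwright, 2015). This suggests a weaker requirement: *which systems of moves guarantee that wherever the algorithm stops, it has found a good estimate?* We are not aware of earlier work on this question for (1). Examples of nonconvergence do not answer it, because they concern particular schemes and do not bound the statistical error.

In this article we prove a negative and a positive result. Section 2 defines general relaxation schemes and shows that ICM started at the data is inconsistent. Section 3 shows that, for $\lambda$ above a constant multiple of $\sigma\log N$, no fixed scheme with subexponentially many blocks of subpolynomial dimension guarantees the minimax rate. Here and below, these terms mean $\exp(N^{o(1)})$ and $N^{o(1)}$. Section 4 shows that $O(N)$ fixed directions and one adaptive direction guarantee that rate up to logarithms. Section 5 concludes, and the proofs are in the appendices.

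## 2 ICM and its relatives

A *scheme* is a collection of $M$ linear subspaces $L_1,\dots,L_M$ of $\mathbb R^N$, each of dimension at most $q$, where $q\ge1$. It may depend on $N$, $\lambda$ and $\sigma$, but not on the noise. Its *size* is

$$T=\log M+q\log N.$$

Block coordinate relaxation (BCR) repeatedly picks an index $i$ and replaces $\mathbf x$ by the minimizer of $f$ on $\mathbf x+L_i$. We call $\mathbf x$ *critical* if no such step changes it.

ICM is the scheme whose subspaces are the coordinate axes. Coordinate relaxation in any basis, or in any dictionary of polynomial cardinality, has $T=O(\log N)$. This includes wavelets, two-dimensional Heaviside functions and the indicators of all rectangles. Joint minimization over all sets of $q$ pixels has $T=O(q\log N)$.

By convexity, $\mathbf x$ is critical if and only if the directional derivative

$$f'(\mathbf x;\mathbf d)=\langle\mathbf x-\mathbf s,\mathbf d\rangle+\lambda\sum_{e:(B\mathbf x)_e\ne0}\mathrm{sign}\{(B\mathbf x)_e\}(B\mathbf d)_e+\lambda\sum_{e:(B\mathbf x)_e=0}|(B\mathbf d)_e| \tag{3}$$

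is nonnegative on every $L_i$. The MAP estimate is critical for every scheme. For ICM itself, an elementary observation settles our question.

**Proposition 1:** Start ICM at $\mathbf s$, with any $\lambda>0$ and any order of visits. For every $2\times2$ block $Q$ and every $p\in Q$, all iterates satisfy $\min_Q\mathbf s\le x_p\le\max_Q\mathbf s$. Consequently, if $\mathbf x^\circ$ is constant, every iterate and every cluster point has expected MSE at least $c\sigma^2$, for an absolute constant $c>0$.

Proof: See Appendix B.

For other schemes we need to control the noise. Hütter and Rigollet (2016) proved that the columns of the pseudoinverse $B^+$ have Euclidean norm $O(\sqrt{\log N})$. Put $\delta=10^{-4}$ and apply a Gaussian union bound to $\mathbf w=(B^+)'\boldsymbol\varepsilon$. This gives an absolute constant $C_0$ such that, whenever $\lambda\ge C_0\sigma\log N$, the event

$$\Omega=\{\lambda_{\min}(\boldsymbol\varepsilon)\le\delta\lambda/2,\ \ n|\bar\varepsilon|\le\delta\lambda/2\}$$

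has probability at least $1-1/N$. On $\Omega$, the MAP estimate of a constant scene is $\bar s\mathbf 1$, and its MSE is $\bar\varepsilon^2$.

The critical points that we construct satisfy

$$|\langle\mathbf x-\mathbf s,\mathbf d\rangle|\le\tfrac14\lambda V(\mathbf d)\quad\text{for all }\mathbf d. \tag{4}$$

Suppose a set $D$ has $m=V(\mathbf 1_D)$ boundary edges, of which $m'$ carry a jump of $\mathbf x$. Then (3) and (4) give

$$f'(\mathbf x;\pm\mathbf 1_D)\ge\lambda\left(\tfrac34m-2m'\right). \tag{5}$$

So shifting $D$ can help only if a large part of its boundary lies exactly on the jumps of $\mathbf x$.

> **Example:** Let $n$ be a large power of two. The *multigrid scheme* consists of the lines spanned by the indicators of dyadic squares, including single pixels and $\Lambda$. Suppose that $\mathbf x^\circ$ is constant, $\lambda\ge C_0\sigma\log N$, $\Omega$ holds and $|\bar\varepsilon|\le\sigma$.
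>
> In each dyadic $8\times8$ square, let $A$ and $A'$ be the central $2\times2$ blocks of its two upper quarters. Starting from $\bar s\mathbf 1$, add $\sigma(\mathbf 1_A-\mathbf 1_{A'})$ wherever the noise exceeds $2\sigma$ throughout $A$ and is below $-2\sigma$ throughout $A'$. The resulting image satisfies (4).
>
> Dyadic squares of side at least two have $m'=0$. A pixel outside the modified blocks has either $m'=0$, or $m'=1$ and $m\ge3$. By (5), none of these can move. Lowering a pixel of $A$ slightly leaves $V$ unchanged and worsens the fit, while raising it costs $4\lambda$ per unit in the penalty. The block $A'$ is symmetric. The image is therefore critical, and its MSE tends to a positive multiple of $\sigma^2$.

This trap disappears if all $2\times2$ blocks are added to the scheme. The next section shows that repairs of this kind cannot succeed unless the scheme becomes enormous.

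## 3 Fixed schemes have bad critical points

**Theorem 1 (traps for every fixed scheme):** There is an absolute constant $C_1$ with the following property. Suppose that $\mathbf x^\circ$ is constant and $\lambda\ge C_0\sigma\log N$, and consider a scheme of size $T$. With probability tending to one as $N\to\infty$, uniformly in $\lambda$ and in the scheme, there is a critical point $\mathbf x$ with

$$\mathrm{MSE}(\mathbf x)\ge\sigma^2\,(T\lambda/\sigma)^{-C_1}.$$

Proof: See Appendices A and B.

Note: The theorem asserts that a bad critical point exists, and so excludes any guarantee valid from all starting points. It does not assert that a particular start leads there. The proof gives $C_1=400$. We have not tried to reduce this value, and the result should be read as asymptotic.

For $\lambda$ of order $\sigma\log N$ and a dictionary of polynomial cardinality, the lower bound is a negative power of $\log N$. The MAP estimate has error of order $1/N$ on the same data. Increasing $\lambda$ weakens the bound, but it also biases the MAP estimate, and the two effects cannot be balanced.

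**Corollary 1:** There is an absolute constant $\kappa>0$ with the following property. For every scheme of size $T\le N^\kappa$ and every $\lambda\ge C_0\sigma\log N$, there is a scene with $V(\mathbf x^\circ)\le\sigma\sqrt N$ for which, with probability tending to one, some critical point has MSE at least $\sigma^2N^{-1/2+\kappa}/20$.

Proof: See Appendix B.

Some restriction on $T$ is necessary. Decomposing $\mathbf d$ into level sets in (3) shows that the scheme of all $2^N$ indicator directions, which has $T=O(N)$, has $\hat{\mathbf x}$ as its only critical point.

The critical point in Theorem 1 is a flat image sprinkled with faint droplets. Their boundaries have two properties.

- *They are pinned by the noise.* Every small modification of a droplet raises its energy by a definite amount. We create a droplet with a weak external force, remove the force, and show that local improvements cannot dissolve it. The tool is a version of the isolation lemma (Mulmuley, Vazirani, and Vazirani, 1987; Beier and Vöcking, 2006).

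- *They cannot be guessed.* A long curve fixed in advance is exponentially unlikely to follow a pinned boundary for a quarter of its length. By (5), the large moves of the scheme are then useless. The proof combines a small Gaussian perturbation with averaging over translations, an idea used in first-passage percolation by Dembin, Elboim, and Peled (2024).

States that are stable under bounded flips, and pinning by disorder, are known in statistical physics (Newman and Stein, 1999; Dirr, Dondl, and Scheutzow, 2011). Here we need droplets of polynomial size, a quantitative energy gap, and stability under moves of unbounded extent.

## 4 Multigrid ICM with a rescaling step

The proof of Theorem 1 uses the independence of the moves from the noise. We now allow one move that depends on the current image.

**Rescaled multigrid method:** Let $n$ be a power of two. From any starting point, cycle through the following steps:

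1. for each dyadic square $Q$ in turn, minimize $f(\mathbf x+t\mathbf 1_Q)$ over $t$;
2. minimize $f(t\mathbf x)$ over $t$.

A cycle consists of $(4N+2)/3$ univariate minimizations. As before, a point is critical if no step changes it.

**Theorem 2 (all critical points are good):** The iterates of the rescaled multigrid method are bounded, and every cluster point is critical. If $\lambda\ge\lambda_{\min}(\boldsymbol\varepsilon)$, then for every scene $\mathbf x^\circ$, every critical point $\mathbf x$ satisfies

$$\mathrm{MSE}(\mathbf x)\le\bar\varepsilon^2+(1+2\log_2N)\,\lambda V(\mathbf x^\circ)/N. \tag{6}$$

Proof: See Appendix C.

Note: A *plateau* of $\mathbf x$ is a maximal connected set on which $\mathbf x$ is constant. The bound (6) also holds at any point where neither a dyadic square nor a plateau can be shifted profitably. Indeed, the span of the plateau indicators contains $\mathbf x$, and the restriction of $f$ to this span is differentiable at $\mathbf x$. Hence rescaling cannot help at such a point. Shifts of plateaus are the fused moves of Friedman et al. (2007).

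The bound (6) is (2) up to a logarithmic factor. With $\lambda=C_0\sigma\log N$, all critical points attain the minimax rate on $\{V(\mathbf x^\circ)\le\sigma\sqrt N\}$ up to logarithms, with high probability.

The two kinds of step have separate roles. The squares force the residual to be small at all scales, and the rescaling controls $V(\mathbf x)$. Del Álamo, Li, and Munk (2021) impose related conditions by solving a constrained minimization problem. Here they hold automatically wherever the method stops.

> **Example of Section 2 (cont.):** For a constant scene, (6) forces $\mathbf x=\bar s\mathbf 1$ on $\Omega$, so rescaling removes all the traps.
>
> The method is nevertheless not exact. Take $n=4$, let $A$ be the central $2\times2$ block, and let $\mathbf s=\lambda(4\cdot\mathbf 1_A-\mathbf 1)$. Every dyadic square satisfies $|\langle\mathbf s,\mathbf 1_Q\rangle|\le\lambda V(\mathbf 1_Q)$, so $\mathbf 0$ is critical. But $f'(\mathbf 0;\mathbf 1_A)=-12\lambda+8\lambda<0$, so $\mathbf 0$ is not the MAP estimate.

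## 5 Conclusions

For 1D signals, $N$ well chosen directions make relaxation exact. For images and $\lambda\ge C_0\sigma\log N$, no fixed scheme of size $N^{o(1)}$ even ensures that all its stopping points attain the minimax rate. Shifts of dyadic squares together with one adaptive direction do ensure it up to logarithms, without solving the optimization problem.

Three questions remain open: the best exponent in Theorem 1, the behavior for smaller $\lambda$ or for blocks as large as whole rows, and whether a general fixed scheme started at the data reaches a bad critical point, as ICM does.

## A Interfaces in white noise

In Appendices A and B we rescale so that $\sigma=1$. Except in Proposition 1, we assume that $\lambda\ge C_0\log N$ and that $N$ is large. The letters $c$ and $C$ denote positive absolute constants. We extend the noise to an independent standard Gaussian field on $\mathbb Z^2$.

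Regard pixels as unit tiles, and call their sides *segments*. A *square* is a square array of pixels. A *path in a square* is a walk along sides of its pixels. For a finite set $A$ of pixels, $\partial A$ is the set of segments separating $A$ from its complement, oriented with $A$ on the left. Define

$$E(A)=\lambda|\partial A|-\sum_{p\in A}\varepsilon_p,$$

and let $E^-$ be the same energy for the noise $-\boldsymbol\varepsilon$. For a finitely supported integer-valued function $v$, with $V$ computed on $\mathbb Z^2$, decomposition into level sets gives

$$H(v):=\lambda V(v)-\langle\boldsymbol\varepsilon,v\rangle=\sum_{i\ge1}E(\{v\ge i\})+\sum_{i\ge1}E^-(\{v\le-i\}). \tag{7}$$

We use the following terms for a square $R$.

- A finite set $A$ is *optimal in $R$* if $E(A')\ge E(A)$ whenever $A'$ differs from $A$ only in $R$.

- A *potential* is a function $\xi$ on the oriented segments of $R$ that changes sign under reversal, and whose counterclockwise sum around each pixel $p\in R$ is $\varepsilon_p$.

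- The *cost* of a path $\gamma$ is $\tau(\gamma)=\sum_{e\in\gamma}(\lambda-\xi_e)$. The difference between the costs of two paths with the same endpoints does not depend on the choice of potential. A *geodesic* is a path of least cost in $R$ between its endpoints.

- The square $R$ is *calm* if it has a potential with $|\xi|\le\delta\lambda$. In a calm square we always use such a potential.

Optimality, geodesics and calmness depend only on the noise in $R$.

On $\Omega$, the square $\Lambda$ is calm. To see this, use the vector $\mathbf w$ attaining $\lambda_{\min}(\boldsymbol\varepsilon)$ on interior segments and zero on the border, and add $i\bar\varepsilon$ on the upward segments of abscissa $i\in\{0,\dots,n\}$. By stationarity, every square of side at most $n$ is calm with probability at least $1-1/N$.

In a calm square, each segment costs between $(1-\delta)\lambda$ and $(1+\delta)\lambda$. Hence $E(D)$ and $E^-(D)$ are at least $(1-\delta)\lambda|\partial D|$ for every subset $D$. Geodesics are self-avoiding, their subpaths are geodesics, and a geodesic from $u$ to $v$ satisfies

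$$\text{length}\le(1+3\delta)\|u-v\|_1. \tag{8}$$

**Lemma 1:** Let $R$ be a calm square of side $3r$ with central square $Q$ of side $r$, and let $A$ be optimal in $R$.

(a) Along one of the $r$ concentric rings of pixels in $R\setminus Q$, membership in $A$ changes at most 12 times.

(b) The segments of $\partial A$ in $Q$ are covered by at most six geodesics of $R$.

Proof: Compare $A$ with $A\setminus R$, whose boundary has at most $12r$ segments in $R$. The difference in energy is the difference between the costs of the two boundaries within $R$. So $\partial A$ has at most $12r(1+\delta)/(1-\delta)<13r$ segments in $R$, and (a) follows.

Let $\gamma$ be a path in $R$ made of distinct oriented segments of $\partial A$, and let $\gamma'$ be any path in $R$ with the same endpoints. Let $v$ be $\mathbf 1_A$ plus the winding number of the closed path formed by $\gamma'$ and the reverse of $\gamma$. Then $v=\mathbf 1_A$ outside $R$, and

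$$H(v)\le E(A)-\tau(\gamma)+\tau(\gamma').$$

By (7), calmness and optimality, $H(v)\ge E(\{v\ge1\})\ge E(A)$. Hence $\gamma$ is a geodesic. In particular, it is not a closed loop.

Now decompose $\partial A$ into closed loops, and let $S\supset Q$ be the square enclosed by the ring in (a). No loop lies entirely in $S$. The loops can enter or leave $S$ only between consecutive pixels of the ring, so they enter it at most six times in total. This proves (b). $\square$

With $R$ and $Q$ as above, let $\Gamma$ be a set of at most $r$ unoriented segments of $Q$. Call $\Gamma$ *exposed* if $R$ is calm and some set that is optimal in $R$, for $E$ or for $E^-$, has at least $r/8$ boundary segments in $\Gamma$. This event depends only on the noise in $R$.

**Lemma 2:** There is an absolute constant $C_2$ such that, if $r=\lceil C_2\lambda^2\rceil$ and $4r\le n$, every fixed $\Gamma$ is exposed with probability at most $1/64$.

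Proof: We first fix the endpoints of a geodesic. Let $\beta=10^{-3}$, let $u,v$ be vertices of $Q$, and let $\Gamma_0$ be a set of at most $r$ segments of $Q$, all oriented in one direction. Write $\langle\gamma,\Gamma_0\rangle$ for the number of forward traversals of these segments by $\gamma$ minus the number of backward traversals. Consider two events about paths in $R$ from $u$ to $v$:

- $G$: some geodesic $\gamma_0$ has $\langle\gamma_0,\Gamma_0\rangle\ge\beta r$;
- $F$: there is a path $\gamma_0$ such that every path $\gamma$ with $\langle\gamma,\Gamma_0\rangle\le\beta r/2$ has $\tau(\gamma)\ge\tau(\gamma_0)+\beta\sqrt r/2$.

*Step 1: perturbation.* Increase the potential by $r^{-1/2}$ on the segments of $\Gamma_0$, keeping it antisymmetric. This adds to the noise a fixed vector $\boldsymbol\theta$ with $\|\boldsymbol\theta\|_2^2\le2$. It lowers the cost of each path $\gamma$ by $r^{-1/2}\langle\gamma,\Gamma_0\rangle$. So $\boldsymbol\varepsilon\in G$ implies $\boldsymbol\varepsilon+\boldsymbol\theta\in F$. The Cauchy–Schwarz inequality applied to the Gaussian likelihood ratio gives

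$$\mathrm P(G)\le\exp(\|\boldsymbol\theta\|_2^2/2)\,\mathrm P(F)^{1/2}\le3\,\mathrm P(F)^{1/2}.$$

*Step 2: translation.* Let $h$ be a large absolute integer, fixed below, and choose $C_2$ so that $\beta\sqrt r>32h\lambda$. For $z\in\{0,\dots,h-1\}^2$, let $F_z$ be the event $F$ with $R,u,v,\Gamma_0$ all translated by $z$. It has the same probability as $F$.

Let $R^+$ be a fixed square of side $4r$ containing every $R+z$. Suppose that $R^+$ is calm, and let $\gamma^*$ be a geodesic of $R^+$ from $u$ to $v$. By (8), it stays within $3\delta r$ of $Q$. Adding at most $2h$ segments at each end gives a path $\gamma_z$ in $R+z$ from $u+z$ to $v+z$.

Any other such path can likewise be extended to a competitor of $\gamma^*$. Since each segment costs at most $2\lambda$, the cost of $\gamma_z$ is within $16h\lambda<\beta\sqrt r/2$ of the minimum. Thus $F_z$ implies $\langle\gamma_z,\Gamma_0+z\rangle>\beta r/2$. In that case $\gamma^*$ contains at least $\beta r/2-4h\ge\beta r/4$ segments of $\Gamma_0+z$.

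For a given segment $e$, the path $\gamma^*$ contains at most $3h$ of the translates $e+z$. This follows from (8), applied between the first and the last of them. Summing over $e\in\Gamma_0$, we see that at most $12h/\beta$ of the $h^2$ events $F_z$ occur. Therefore

$$\mathrm P(G)\le3\left(\frac{12}{\beta h}+\frac1N\right)^{1/2}. \tag{9}$$

*Step 3: averaging over endpoints.* Suppose that $\Gamma$ is exposed through the energy $E$. By Lemma 1(b), some geodesic traverses $m\ge r/192$ segments of $\Gamma$ in one of the four directions, say $a$. Let $\Gamma_0$ consist of the segments of $\Gamma$ parallel to $a$, oriented along $a$.

Take $e$ among the first $\lceil m/3\rceil$ of the traversed segments and $e'$ among the last $\lceil m/3\rceil$. The subpath from the start of $e$ to the end of $e'$ makes at least $r/576$ forward traversals of $\Gamma_0$. By (8), its length exceeds the distance between its endpoints by at most $6\delta r$. Since $r/576>3\delta r$, it makes at most $3\delta r$ steps in the direction $-a$. As $1/576-3\delta>\beta$, the event $G$ holds for these endpoints.

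So $G$ holds for at least $(r/576)^2$ of the at most $4r^2$ triples $(a,e,e')$. By Markov's inequality and the symmetry between $E$ and $E^-$, the probability of exposure is at most $8\cdot576^2$ times the bound in (9). This is below $1/64$ when $h$ and $N$ are large. $\square$

From now on, $r$ is as in Lemma 2. A *curve* is a self-avoiding path or a simple loop. Cut a curve of length $m$ into $J=\lceil m/r\rceil$ consecutive pieces, all but the last having $r$ segments. Assign to each piece a square $Q$ of side $r$ that contains it.

**Lemma 3:** If $4r\le n$, then for a fixed curve of length $m$, the probability that at least $J/16$ pieces are exposed is at most $\exp(-cm/r^2)$.

Proof: Let $X_i$ indicate that piece $i$ is exposed. The pieces have no segment in common, so the square $R$ of one piece overlaps those of at most $Cr$ others. We can therefore split the pieces into $\chi\le Cr$ classes, within each of which the $X_i$ are independent.

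By Lemma 2, $\mathrm E\exp(X_i)\le\exp(1/32)$. Hölder's inequality over the classes gives $\mathrm E\exp(\sum_iX_i/\chi)\le\exp\{J/(32\chi)\}$. Markov's inequality then bounds the probability by $\exp\{-J/(32\chi)\}$. $\square$

## B Existence of traps

**Proof of Proposition 1:** Suppose that all current values in $Q$ are at least $a=\min_Q\mathbf s$, as they are initially, and that $p\in Q$ is updated. The pixel $p$ has at most four neighbors, two of which lie in $Q$. So the penalty is nonincreasing in $x_p$ on $(-\infty,a]$, while the quadratic term is strictly decreasing there. The new value is therefore at least $a$. The upper bound is symmetric. For a constant scene, the squared error at $p$ is at least $(\min_Q\boldsymbol\varepsilon)_+^2$, which has a positive expectation. $\square$

For an integer $k\ge1$, define

$$\ell_0=\lceil C_3k^{10}\lambda^3\rceil,\qquad\ell=15\ell_0,\qquad\mu=c_3\,\ell^{-2}k^{-15}, \tag{10}$$

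where $C_3$ is a large and $c_3\le1$ a small absolute constant. A *droplet* in a square $W$ of side $\ell$ is a nonempty set $A\subset W$ with three properties:

1. it is at distance at least $\ell_0$ from the complement of $W$;
2. it is optimal in every square $R\subset W$ of side $3k$;
3. $E(A')\ge E(A)+\mu$ whenever $A'\ne A$ differs from $A$ only in the central square, of side $k$, of such an $R$.

The existence of a droplet depends only on the noise in $W$.

**Lemma 4:** If $\ell\le n$, then $W$ contains a droplet with probability at least $1/2$.

Proof: We work on the event that $W$ is calm, and discard two further events of probability at most $1/8$ each. The *extent* of a set is the longer side of its bounding box.

*Step 1: a forced droplet.* Let $Z$ be the central square of $W$ of side $\ell_0$, and put $\eta=8\lambda/\ell_0$. Let $A_0$ minimize

$$E_\eta(A)=E(A)-\eta|A\cap Z|$$

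over subsets of $W$. Since $E_\eta(Z)<0$, the set $A_0$ is nonempty.

The energy is additive over connected components, so each component $D$ of $A_0$ has $E_\eta(D)\le0$. By calmness,

$$(1-\delta)\lambda|\partial D|\le\eta|D\cap Z|.$$

Thus $D$ meets $Z$, and $|\partial D|\le9\ell_0$. If $D$ has extent $t$, then $2t\le|\partial D|$ and $|D|\le t|\partial D|/4$. It follows that $\ell_0/3\le t\le5\ell_0$. In particular, $A_0$ lies within $5\ell_0$ of $Z$.

*Step 2: removing the force.* Put $K=3k$ and start from $A_0$. As long as the current set fails to be optimal in some square of side $K$ in $W$, modify it in that square so that $E$ strictly decreases. The process ends at a set $A$ with property 2.

Call a connected component of the union of the squares used so far a *cluster*. We claim that, outside an event of probability $1/8$, no cluster ever reaches extent $5K$.

Suppose that a cluster $U$ does, and stop at the first such time. Then $U$ has extent at most $11K$. It contains three pairwise disjoint squares that have been used: the two extreme ones in its longer direction, and one between them. For $j=1,2,3$, choose a pixel $p_j$ that was flipped by a move in the $j$th of these squares.

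Replay from $A_0$ only the moves made in $U$. No pixel outside $U$ and adjacent to it has been changed, so each replayed move still decreases $E$. Every set $A'$ along the way therefore satisfies

$$E_\eta(A')\le\min E_\eta+\Delta,\qquad\Delta=121K^2\eta.$$

For each $j$, two of these sets differ at $p_j$ and agree at the other two chosen pixels.

Now fix three distinct pixels $p_1,p_2,p_3$. For $z\in\{0,1\}^3$, the minimum of $E_\eta$ over sets with membership pattern $z$ at these pixels has the form

$$\phi(z)-\sum_jz_j\varepsilon_{p_j},$$

where $\phi$ depends only on the remaining noise. The property just found forces each $\varepsilon_{p_j}$ to lie within $\Delta$ of one of four numbers determined by $\phi$. This has probability at most $(4\Delta)^3$.

There are at most $\ell^2(22K)^4$ triples of extent at most $11K$. The total probability is thus at most $Ck^{10}\lambda^3/\ell_0$, which is at most $1/8$ for large $C_3$. This proves the claim.

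A component of $A_0$ has extent at least $\ell_0/3>5K$. It cannot be covered by the squares used, since it would then lie in one cluster. Hence $A\ne\emptyset$.

The first square used in each cluster meets or adjoins $A_0$, because adding an isolated set increases $E$. So $A$ lies within $5\ell_0+5K+1\le6\ell_0$ of $Z$, which gives property 1.

*Step 3: the gap.* Fix a square $R\subset W$ of side $3k$, one of its rings, a membership pattern on that ring with at most 12 changes, and a pixel $p$ in the central square of $R$. There are at most $C\ell^2k^{15}$ such choices.

For each choice, minimize the energy inside the ring, once with $p$ included and once with $p$ excluded. The difference between the two minima is $-\varepsilon_p$ plus a quantity independent of $\varepsilon_p$. It is therefore smaller than $\mu$ in absolute value with probability at most $\mu$. For small $c_3$, this happens for some choice with probability at most $1/8$. Outside that event, Lemma 1(a) and property 2 give property 3. $\square$

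**Proof of Theorem 1:** We may take $\mathbf x^\circ=\mathbf 0$. Let $k=\lceil C_4r^2T\rceil$, with $C_4$ large. Define $\ell$ and $\mu$ by (10), and put $b=\mu/(4k^2)$. We shall find a critical point with

$$\mathrm{MSE}(\mathbf x)\ge\frac{b^2}{64\ell^2}. \tag{11}$$

The right side is at least $ck^{-94}\lambda^{-18}$, and $k\le C\lambda^4T$. So (11) proves the theorem with $C_1=400$.

If $nb<\lambda$, the MAP estimate itself will do. Its mean is $\bar\varepsilon$, so its MSE is at least $\bar\varepsilon^2$. The variable $N\bar\varepsilon^2$ has the $\chi^2_1$ distribution, whereas $Nb^2/\ell^2<\lambda^2/\ell^2\to0$. We therefore assume that $nb\ge\lambda$. This implies $\ell^2\le n$ and $4r\le n$, and also $|\bar\varepsilon|\le b$ on $\Omega$.

*Step 1: the curves of the scheme.* Modulo constants, $V$ is a norm on each $L_i$. Choose a $(1/N)$-net of its unit sphere with at most $(1+2N)^q$ elements, and let $\mathcal D$ be the union of these nets.

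For $\mathbf d\in\mathcal D$, consider the oriented boundary of each level set $\{\mathbf d>t\}$, omitting segments on the border of $\Lambda$. Split it into curves with no segment in common, each either closed or joining two points of the border. Each such curve is itself the oriented boundary, inside $\Lambda$, of a set $D\subset\Lambda$.

This produces a nonrandom list of at most $2N^2M(1+2N)^q\le\exp(CT)$ curves. Take $C_4$ large. By Lemma 3, with probability at least $1-1/N$, every listed curve of length greater than $k$ has fewer than $J/16$ exposed pieces. We work on this event and on $\Omega$.

*Step 2: the image.* Place at least $N/(8\ell^2)$ disjoint rectangles in $\Lambda$, each made of two adjacent squares of side $\ell$. Call a rectangle *good* if its first square contains a droplet $A$ for $\boldsymbol\varepsilon$ and its second contains a droplet $A'$ for $-\boldsymbol\varepsilon$.

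By Lemma 4, the rectangles are good independently, each with probability at least $1/4$. Since $N/\ell^2\ge n$, at least $N/(64\ell^2)$ of them are good with probability tending to one. Define

$$\mathbf x=\bar\varepsilon\mathbf 1+\sum_{\text{good rectangles}}\mathbf g,\qquad\mathbf g=b\min(|A|,|A'|)\left(\frac{\mathbf 1_A}{|A|}-\frac{\mathbf 1_{A'}}{|A'|}\right).$$

Each $\mathbf g$ has mean zero and maximum absolute value $b$, so (11) holds.

Moreover, $|\langle\mathbf g,\mathbf d\rangle|$ is at most $b\ell^2\le1$ times the oscillation of $\mathbf d$ on the rectangle. Therefore

$$|\langle\mathbf x-\mathbf s,\mathbf d\rangle|\le(1+\delta\lambda/2)V(\mathbf d),$$

which gives (4).

*Step 3: no listed curve gives descent.* Let $D$ be the set bounded by a listed curve of length $m$. We show that

$$f'(\mathbf x;\mathbf 1_D)\ge2\lambda m/N. \tag{12}$$

Let $m'$ be the number of segments of the curve that lie on droplet boundaries.

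Suppose first that $m>k$. If a piece of the curve meets a droplet boundary, its square $R$ lies in the square $W$ of that droplet, and the droplet is optimal in $R$. So a piece that is not exposed contributes fewer than $r/8$ segments to $m'$. Hence

$$m'\le Jr/8+Jr/16\le m/4,$$

and (5) gives (12). The inequality (5) also gives (12) whenever $m'=0$.

It remains to treat $m\le k$ and $m'>0$. The curve is then within $k$ of a droplet $A$, so it is closed. It encloses a nonempty set $S$ contained in a square of side $k$, and $\mathbf 1_D=\pm\mathbf 1_S$ modulo constants. By symmetry, suppose that $A$ is a droplet for $\boldsymbol\varepsilon$. Then $\mathbf x=\bar\varepsilon\mathbf 1+a\mathbf 1_A$ near $S$, with $0<a\le b$. By (3),

$$f'(\mathbf x;\pm\mathbf 1_S)=H(\mathbf 1_A\pm\mathbf 1_S)-E(A)\pm\langle\mathbf x,\mathbf 1_S\rangle.$$

By (7),

$$H(\mathbf 1_A+\mathbf 1_S)=E(A\cup S)+E(A\cap S),\qquad H(\mathbf 1_A-\mathbf 1_S)=E(A\setminus S)+E^-(S\setminus A).$$

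In each sum the second term is nonnegative. If the first set differs from $A$, the first term is at least $E(A)+\mu$. Otherwise the second set is $S$, and the second term is at least $\lambda\ge\mu$.

Finally, $|\langle\mathbf x,\mathbf 1_S\rangle|\le2bk^2=\mu/2$. The derivative is thus at least $\mu/2=2bk^2\ge2\lambda k^2/n$, which gives (12).

*Step 4: criticality.* Since $\mathbf x-\mathbf s$ has mean zero, it lies in the range of $B'$. So (3) is a sum over edges of positively homogeneous functions of $(B\mathbf d)_e$. Both $f'(\mathbf x;\cdot)$ and $V$ are therefore additive over the level sets of $\mathbf d$, and over the curves of each level set.

Integrating (12) gives $f'(\mathbf x;\mathbf d)\ge2\lambda/N$ for all $\mathbf d\in\mathcal D$. By (3) and (4), the function $f'(\mathbf x;\cdot)$ vanishes on constants and is $2\lambda$-Lipschitz with respect to $V$. It is therefore nonnegative on every $L_i$, and $\mathbf x$ is critical. $\square$

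**Proof of Corollary 1:** Let $\kappa=1/(8C_1)$. If $\lambda\le N^\kappa$, Theorem 1 gives a critical point with MSE at least $N^{-1/4}$ for a constant scene.

If $\lambda>N^\kappa$, let $\mathbf x^\circ$ consist of $\lfloor N^{1/2-\kappa}/4\rfloor$ interior spikes of height $N^\kappa$, with disjoint five-pixel neighborhoods. Then $V(\mathbf x^\circ)\le\sqrt N$.

Suppose that $\hat{\mathbf x}$ has error below $N^\kappa/2$ in absolute value throughout the neighborhood of a spike $p$. Then $p$ is a strict local maximum of $\hat{\mathbf x}$, so optimality gives $\hat x_p=s_p-4\lambda$. On $\Omega$ we have $|\varepsilon_p|\le\lambda$, so the error at $p$ is at least $3\lambda$, a contradiction.

Each spike thus contributes at least $N^{2\kappa}/4$ to the squared error of the critical point $\hat{\mathbf x}$. Summing over the spikes gives the bound. $\square$

## C Proof of Theorem 2

The function $f$ is strongly convex with modulus one. Each step therefore lowers $f$ by at least half its squared length, so the iterates are bounded and the steps tend to zero. A cluster point is then a limit of iterates taken just after any prescribed step of the cycle. By continuity, it satisfies $f(\mathbf x)\le f(\mathbf x+t\mathbf 1_Q)$ and $f(\mathbf x)\le f(t\mathbf x)$ for all $t$ and all dyadic $Q$. So it is critical.

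Let $\mathbf x$ be critical, and put $\boldsymbol\rho=\mathbf s-\mathbf x$. From (3), and by differentiating $f(t\mathbf x)$ at $t=1$,

$$\langle\boldsymbol\rho,\mathbf 1\rangle=0,\qquad|\langle\boldsymbol\rho,\mathbf 1_Q\rangle|\le4\lambda\,\mathrm{side}(Q),\qquad\langle\boldsymbol\rho,\mathbf x\rangle=\lambda V(\mathbf x). \tag{13}$$

We next use the familiar level-by-level bound on the Haar expansion of an image in terms of its variation (Cohen, DeVore, Petrushev, and Xu, 1999). Let $m_Q$ be the mean of $\mathbf x^\circ$ on $Q$, and let $\hat Q$ be the dyadic parent of $Q$. Then

$$\mathbf x^\circ=m_\Lambda\mathbf 1+\sum_{Q\ne\Lambda}(m_Q-m_{\hat Q})\mathbf 1_Q.$$

For a vector of length $2a$, the sum of absolute deviations from its mean is at most $a$ times its variation. Apply this to the rows of a dyadic square $P$ of side $2a$, and then to the vector of row means. Writing $V_P$ for the variation within $P$, we obtain

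$$a^2\sum_{Q:\hat Q=P}|m_Q-m_P|\le\sum_{p\in P}|x_p^\circ-m_P|\le aV_P(\mathbf x^\circ).$$

Summing over $P$ and over the $\log_2n$ levels, and using (13), gives

$$\langle\boldsymbol\rho,\mathbf x^\circ\rangle\le2\lambda(\log_2N)V(\mathbf x^\circ). \tag{14}$$

The error $\mathbf e=\mathbf x-\mathbf x^\circ=\boldsymbol\varepsilon-\boldsymbol\rho$ has mean $\bar\varepsilon$. Since $\lambda\ge\lambda_{\min}(\boldsymbol\varepsilon)$,

$$\langle\boldsymbol\varepsilon,\mathbf e\rangle\le N\bar\varepsilon^2+\lambda V(\mathbf e)\le N\bar\varepsilon^2+\lambda V(\mathbf x)+\lambda V(\mathbf x^\circ).$$

Combining this with (13) and (14),

$$\|\mathbf e\|_2^2=\langle\boldsymbol\varepsilon,\mathbf e\rangle-\langle\boldsymbol\rho,\mathbf x\rangle+\langle\boldsymbol\rho,\mathbf x^\circ\rangle\le N\bar\varepsilon^2+(1+2\log_2N)\lambda V(\mathbf x^\circ),$$

which is (6). $\square$
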